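\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\proj}{\textsc{Projector}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\h}{\mathbf{h}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\Vt}{\mathcal{V}_{\mathrm{train}}}
\newcommand{\Vd}{\mathcal{V}_{\mathrm{delete}}}
\newcommand{\Vr}{\mathcal{V}_{\mathrm{remain}}}

\title{A Short Proof That Graph Unlearning via Projection\\ Stays Close to Retraining}
\author{Claude}
\date{Autonomous unpublished manuscript}

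\begin{document}
\maketitle

\begin{abstract}
A node is hard to remove from a trained graph model because it also enters the representations of its neighbors. The \proj{} method of Cong and Mahdavi projects the weights of a linear graph neural network onto the span of the surviving node features. Their main theorem bounds the distance from the result to the retrained model, and the error after fine-tuning. We give a self-contained proof of about a page. The retrained model already lies in the target subspace, so projecting can only bring the weights closer to it. This observation removes one of the three parts of the original proof, together with one assumption and one term of the bound. For small learning rates, the proof also removes the exponential dependence on training time. One norm in the printed hypotheses needs correcting. We prove the theorem from the inequalities that the original proof uses, and show that it is false without the correction.
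\end{abstract}

\section{Introduction}

A user who withdraws data from a service may also ask that the models trained on it forget it. Retraining meets this request but is expensive, so unlearning methods edit the trained weights instead. On a graph, such an edit must account for every node whose representation involved the deleted one.

For linear graph neural networks (GNNs), Cong and Mahdavi~\cite{cm} proposed an edit that does not look at the edges at all. Their method, \proj, replaces the trained weights $\w$ by their orthogonal projection $\w_p$ onto the span of the surviving features. Theorem~1 of~\cite{cm} bounds the distance from $\w_p$ to the retrained weights $\w_u$. We revisit that theorem through three questions.

\medskip\noindent\textit{\textbf{Q1. Does the projection have to be paid for?}}
The original proof starts from $\|\w_u-\w_p\|\le\|\w_u-\w\|+\|\w-\w_p\|$. To bound the last term, it unrolls training, expands $\w$ in the node features, estimates every coefficient, and assumes that the surviving features approximate the deleted ones. None of this is needed. Since $\w_u$ lies in the target subspace, Pythagoras gives
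\[
\|\w_u-\w_p\|^2=\|\w_u-\w\|^2-\|\w-\w_p\|^2 .
\]
The length of the projection step therefore works in our favor and can be dropped.

\medskip\noindent\textit{\textbf{Q2. What is left to prove?}}
Two standard facts about gradient descent remain: a perturbed run stays near the exact run, and the exact run converges at rate $1/K$. We derive both from one bound on the Hessian. The first is a linear recursion. The second is a telescoping sum, which replaces the recursion on reciprocal errors in~\cite{cm}.

\medskip\noindent\textit{\textbf{Q3. Are the printed hypotheses sufficient?}}
Not quite. The original proof bounds $\|\sum_j p_j\x_j\|$ by $\|\mathbf p\|_2\max_j\|\x_j\|$, where $\|\mathbf p\|_1$ is required. The theorem itself fails unless this is corrected.

\medskip\noindent\textbf{Contributions.}
\begin{itemize}
\item We give a short proof of both conclusions of the \proj{} theorem, with one assumption fewer and a smaller bound (Theorem~\ref{thm:main}). The whole proof is Appendix~\ref{app:main}, and it uses only calculus and linear algebra.
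\item We show that, with the norms as printed, the theorem holds on an $n$-node graph once the feature bound is multiplied by $\sqrt n$, and that no factor $o(\sqrt n)$ suffices (Section~\ref{sec:norms}).
\end{itemize}

\section{Related work and backgrounds}

\noindent\textbf{Exact and approximate unlearning.}
Exact methods reproduce a retrained model, for example by retraining one shard of the data~\cite{sisa} or by re-solving a closed-form graph classifier~\cite{gaur}. Approximate methods use a Newton step, as in~\cite{guo} and its graph version~\cite{chien}, or gradient descent on the remaining data~\cite{neel}. These works analyze other algorithms. The only proof of the \proj{} theorem that we know of is the original one~\cite[Appendix~G]{cm}.

\medskip\noindent\textbf{Unlearning by projection.}
That a linear model lies in the span of its data is the principle behind the representer theorem~\cite{shs}. Cong and Mahdavi apply it to $\w$, and we apply it to $\w_u$. The closest later result is due to Block, Mokhtari and Shakkottai~\cite{block}. They show that projecting an interpolating linear model onto the span of the retained inputs gives exactly the minimum-norm retrained model. Our setting has no interpolation, so we obtain an inequality.

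\medskip\noindent\textbf{Stability and convergence of gradient descent.}
The other ingredients are known, and we reprove them in full. The comparison of two runs, including the contraction for small steps, follows Hardt, Recht and Singer~\cite{hrs}. Such comparisons are used for unlearning in~\cite{cm,mu}. The estimate of how one node's gradient changes under deletion is that of~\cite{cm}. The telescoping argument is the smooth case of the analysis of Beck and Teboulle~\cite{bt}.

\section{Graph representation unlearning}

We fix the setting in Section~\ref{sec:setting}, state the theorem in Section~\ref{sec:main}, and compare its hypotheses with the printed ones in Section~\ref{sec:norms}.

\subsection{Backgrounds}\label{sec:setting}

The graph has node set $\mathcal V=\{1,\dots,n\}$, and its features $\x_j\in\mathbb R^d$ are the rows of $\X$. Nodes in $\Vt\subseteq\mathcal V$ carry labels $y_i\in\{-1,+1\}$. A random set $\Vd\subsetneq\Vt$ is deleted, and $\Vr=\Vt\setminus\Vd$. All expectations are over $\Vd$, whose distribution is arbitrary. In particular, it may be a fixed set. Unmarked norms are Euclidean.

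Let $\PP=\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$ be the normalized adjacency matrix, with zero rows and columns at isolated nodes. Let $\PP_u$ be the corresponding matrix after all edges meeting $\Vd$ are removed. With $L\ge1$ layers, node $i$ has representation $\h_i=\sum_j[\PP^L]_{ij}\x_j$ before deletion and $\h_i^u=\sum_j[\PP_u^L]_{ij}\x_j$ after. For $\ell(s)=\log(1+e^{-s})$ and $\lambda\ge0$, the objectives are\footnote{Eq.~(3) of~\cite{cm} prints the penalty after deletion as $\lambda\|\vv\|$. The gradients in its proof are those of $\frac\lambda2\|\vv\|^2$.}
\begin{align*}
F&=\frac1{|\Vt|}\sum_{i\in\Vt}f_i, & f_i(\vv)&=\ell(y_i\vv^\top\h_i)+\tfrac\lambda2\|\vv\|^2,\\
F^u&=\frac1{|\Vr|}\sum_{i\in\Vr}f_i^u, & f_i^u(\vv)&=\ell(y_i\vv^\top\h_i^u)+\tfrac\lambda2\|\vv\|^2 .
\end{align*}
Let $\w(t)$ and $\w_u(t)$ be the gradient descent iterates on $F$ and $F^u$ with learning rate $\eta>0$, and put $\w=\w(T)$ and $\w_u=\w_u(T)$. Both runs start at $\mathbf 0$, as they do when the original proof unrolls training. Other starting points are covered at the end of Appendix~\ref{app:main}. \proj{} returns
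\[
\w_p=\Pi\w,\qquad\text{where $\Pi$ is the orthogonal projection onto }\ \cU=\operatorname{span}\{\x_j: j\in\mathcal V\setminus\Vd\}.
\]

\subsection{On the effectiveness of \proj}\label{sec:main}

The first assumption bounds the representations and the weights. It lists the inequalities through which the original proof uses its Assumption~1. The second is Assumption~2 of~\cite{cm}.

\begin{assumption}\label{as:bounds}
For every possible deletion, every $i\in\Vt$ and every $0\le t\le T$,
\[
\|\h_i^u\|\le B_xP_s,\qquad \|\h_i-\h_i^u\|\le B_xP_d,\qquad \|\w(t)\|,\ \|\w_u(t)\|\le B_w .
\]
\end{assumption}

\begin{assumption}\label{as:variance}
For every fixed $\vv\in\mathbb R^d$, we have
$\E\big\|\frac1{|\Vt|}\sum_{i\in\Vt}\nabla f_i^u(\vv)-\nabla F^u(\vv)\big\|\le G$.
\end{assumption}

Write
\[
\beta=\lambda+B_x^2P_s^2,\qquad Q=\eta\big((1+B_xB_wP_s)B_xP_d+G\big).
\]
Cong and Mahdavi make a third assumption, that each deleted feature is within distance $\delta$ of $\cU$. Their theorem then has two conclusions. The first is
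\begin{equation}\label{eq:original}
\E\|\w_u-\w_p\|\le\Delta:=Q\sum_{t=1}^T(1+\eta\beta)^{t-1}+\delta\eta T|\Vd| .
\end{equation}
The second is that, when $\w_u\approx\arg\min F^u$, fine-tuning $\w_p$ for $K$ steps at rate $1/\beta$ leaves an error of $\mathcal O(\beta\Delta/K)$. We prove the following stronger statement without the third assumption. The proof is in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{as:bounds} and~\ref{as:variance} hold, and let $\rho=\max\{|1-\eta\lambda|,|1-\eta\beta|\}$. Then
\begin{equation}\label{eq:distance}
\E\|\w_u-\w_p\|\le\Delta_0:=Q\sum_{t=1}^T\rho^{t-1}.
\end{equation}
Let $\w_\star$ minimize $F^u$, and let $\tilde\w_p$ result from $K\ge1$ gradient steps on $F^u$ from $\w_p$ at rate $1/\beta$. Then $F^u(\tilde\w_p)-F^u(\w_\star)\le\frac{\beta}{2K}\|\w_p-\w_\star\|^2$ for every deletion, and
\begin{equation}\label{eq:finetune}
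\E\big[F^u(\tilde\w_p)-F^u(\w_\star)\big]\le\frac\beta K\Big(2B_w\Delta_0+\E\|\w_u-\w_\star\|^2\Big).
\end{equation}
\end{theorem}

Since $\rho\le1+\eta\beta$, we have $\Delta_0\le\Delta$ for every learning rate, so \eqref{eq:distance} implies \eqref{eq:original}. If $\lambda>0$ and $\eta\le1/\beta$, then $\rho=1-\eta\lambda$ and $\Delta_0\le Q\min\{T,1/(\eta\lambda)\}$, whereas $\Delta$ grows exponentially in $T$.

The last term of \eqref{eq:finetune} makes the hypothesis $\w_u\approx\arg\min F^u$ quantitative. The original proof treats this term as zero. Whenever it is $\mathcal O(\Delta)$, we obtain the rate $\mathcal O(\beta\Delta/K)$, with $B_w$ in the constant. Like \eqref{eq:original}, this rate is a bound in expectation.

\subsection{On the printed hypotheses}\label{sec:norms}

\noindent\textbf{The norms.}
In~\cite{cm}, $P_s$ bounds the rows of $\PP^L$ and $\PP_u^L$, and $P_d$ bounds the rows of their difference. For any row $\mathbf p$,
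\[
\Big\|\sum_jp_j\x_j\Big\|\le\|\mathbf p\|_1\max_j\|\x_j\|
\qquad\text{and}\qquad
\Big\|\sum_jp_j\x_j\Big\|\le\|\mathbf p\|_2\,\|\X\|_{\mathrm{op}} .
\]
The first two inequalities of Assumption~\ref{as:bounds} therefore hold if rows are measured in $\ell_1$ and $B_x$ bounds each $\|\x_j\|$. They also hold if rows are measured in $\ell_2$ and $B_x$ bounds $\|\X\|_{\mathrm{op}}$. Theorem~\ref{thm:main} covers both readings.

The printed assumption mixes the two: it measures rows in $\ell_2$ and bounds only each $\|\x_j\|$. Then $\|\X\|_{\mathrm{op}}\le\sqrt n\,B_x$, so Theorem~\ref{thm:main} applies with $\sqrt n\,B_x$ in place of $B_x$. The next proposition, proved in Appendix~\ref{app:example}, shows that no proof can avoid this loss.

\begin{proposition}\label{prop:example}
With rows measured in $\ell_2$ and $B_x$ bounding only each $\|\x_j\|$, there are arbitrarily large instances that satisfy all three assumptions of~\cite{cm} and violate \eqref{eq:original}. In them, one uniformly random training node is deleted and $\w_u$ minimizes $F^u$ exactly. The violation persists if $B_x$ is multiplied by any factor $o(\sqrt n)$.
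\end{proposition}

\noindent\textbf{The subspace.}
In~\cite{cm}, the symbol $\Vr$ denotes both $\Vt\setminus\Vd$ and $\mathcal V\setminus\Vd$. We defined $\cU$ by the latter set, as the original proof does when it expands $\w$. The two agree if every node is labeled. Otherwise the former choice makes \eqref{eq:original} false. To see this, take $L=1$ and a single edge with orthonormal features $\e_1,\e_2$. Label only the first node and delete nothing. Then $\Delta=0$, but a well-trained $\w=\w_u$ is a nonzero multiple of $\e_2$, and its projection onto $\operatorname{span}\{\e_1\}$ is $\mathbf 0$.

\section{Conclusion}

\proj{} stays close to retraining because the original weights are already close to it, and the projection cannot increase the distance. The guarantee thus follows from the stability of gradient descent, whether or not the surviving features approximate the deleted ones.

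\appendix

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We first dispose of the projection, then compare the two training runs, and finally treat fine-tuning. Differentiation gives
\begin{equation}\label{eq:derivatives}
\nabla f_i^u(\vv)=\lambda\vv+y_i\,\ell'(y_i\vv^\top\h_i^u)\,\h_i^u,\qquad
\nabla^2f_i^u(\vv)=\lambda\I+\ell''(y_i\vv^\top\h_i^u)\,\h_i^u(\h_i^u)^\top,
\end{equation}
and likewise for $f_i$ with $\h_i$. As $\ell'(s)=-1/(1+e^s)$, we have $|\ell'|\le1$ and $0\le\ell''\le1$. Hence $\lambda\I\preceq\nabla^2F^u\preceq\beta\I$ everywhere.

\subsection{Upper bound on $\|\w_u-\w_p\|$}

The columns of $\PP_u^L$ indexed by deleted nodes vanish, so every $\h_i^u$ lies in $\cU$. By \eqref{eq:derivatives}, gradient descent on $F^u$ from $\mathbf 0$ never leaves $\cU$. Thus $\Pi\w_u=\w_u$, and
\begin{equation}\label{eq:projection}
\|\w_u-\w_p\|=\|\Pi(\w_u-\w)\|\le\|\w_u-\w\| .
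\end{equation}

\subsection{Upper bound on $\|\w_u-\w\|$}\label{app:stability}

Fix $t<T$ and let $\vv=\w(t)$. For $i\in\Vt$, put $a=\ell'(y_i\vv^\top\h_i)$ and $b=\ell'(y_i\vv^\top\h_i^u)$. Then $|a|\le1$ and $|a-b|\le B_w\|\h_i-\h_i^u\|$, so
\[
\|\nabla f_i(\vv)-\nabla f_i^u(\vv)\|=\|a(\h_i-\h_i^u)+(a-b)\h_i^u\|\le(1+B_xB_wP_s)B_xP_d .
\]
The point $\vv$ does not depend on $\Vd$, so Assumption~\ref{as:variance} applies to it. Averaging over $\Vt$ and using the triangle inequality gives $\eta\,\E\|\nabla F(\vv)-\nabla F^u(\vv)\|\le Q$.

The map $S(\z)=\z-\eta\nabla F^u(\z)$ is $\rho$-Lipschitz, because its Jacobian is symmetric with eigenvalues in $[1-\eta\beta,\,1-\eta\lambda]$. By the two update rules,
\[
\w_u(t+1)-\w(t+1)=S(\w_u(t))-S(\w(t))+\eta\big(\nabla F(\vv)-\nabla F^u(\vv)\big).
\]
So $r_t=\E\|\w_u(t)-\w(t)\|$ satisfies $r_0=0$ and $r_{t+1}\le\rho r_t+Q$. Hence $r_T\le\Delta_0$, which with \eqref{eq:projection} proves \eqref{eq:distance}.

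\subsection{Convergence rate for fine-tuning}

For any $\vv$ and $\z$, let $\vv^+=\vv-\nabla F^u(\vv)/\beta$. Expand $F^u(\vv^+)$ and $F^u(\z)$ around $\vv$ by Taylor's theorem, using $\nabla^2F^u\preceq\beta\I$ for the first and $\nabla^2F^u\succeq0$ for the second. Subtracting, and then substituting $\nabla F^u(\vv)=\beta(\vv-\vv^+)$, we get
\[
F^u(\vv^+)-F^u(\z)\le\langle\nabla F^u(\vv),\vv^+-\z\rangle+\frac\beta2\|\vv^+-\vv\|^2
=\frac\beta2\big(\|\vv-\z\|^2-\|\vv^+-\z\|^2\big).
\]
Taking $\z=\vv$ shows that no step increases $F^u$, so the last iterate has the smallest value. Taking $\z=\w_\star$ and averaging over the $K$ steps therefore gives
\[
F^u(\tilde\w_p)-F^u(\w_\star)\le\frac\beta{2K}\|\w_p-\w_\star\|^2\le\frac\beta K\big(\|\w-\w_u\|^2+\|\w_u-\w_\star\|^2\big),
\]
where the last step uses $\|\w_p-\w_\star\|\le\|\w-\w_u\|+\|\w_u-\w_\star\|$, a consequence of \eqref{eq:projection}. Finally, $\|\w-\w_u\|\le2B_w$, so $\E\|\w-\w_u\|^2\le2B_w\Delta_0$. This proves \eqref{eq:finetune}. \qed

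\medskip\noindent\textbf{Remark (other starting points).}
Let $\lambda>0$, and let both runs start at any common fixed point. Appendix~\ref{app:stability} is unaffected. By \eqref{eq:derivatives}, the equation $\nabla F^u(\w_\star)=\mathbf 0$ forces $\w_\star\in\cU$. Hence $\|\w_p-\w_\star\|\le\|\w-\w_\star\|$, and \eqref{eq:finetune} holds unchanged. Also $\|\w_u-\Pi\w_u\|\le\|\w_u-\w_\star\|$, so \eqref{eq:distance} holds with the extra term $\E\|\w_u-\w_\star\|$. This is again the training error that the original theorem neglects.

\section{Proof of Proposition~\ref{prop:example}}\label{app:example}

\noindent\textbf{The instance.}
Take nine disjoint cliques of $k+2$ nodes each, and set $L=T=\lambda=1$. Every node of clique $b$ has feature $\uu_b=\e_b-\frac19\mathbf 1\in\mathbb R^9$, the orthogonal projection of the basis vector $\e_b$ onto $\mathbf 1^\perp$. Thus $\sum_b\uu_b=\mathbf 0$, $\|\uu_b\|=\sqrt8/3$, and $\uu_b^\top\uu_c=-1/9$ for $b\ne c$. Each clique contains one training node, with label $+1$. One of these nine nodes is deleted uniformly at random, say the one in clique $c$. The training node of clique $b$ has $\h_i=\uu_b$. It has $\h_i^u=\uu_b$ if $b\ne c$, and $\h_i^u=\mathbf 0$ if $b=c$.

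\medskip\noindent\textbf{The distance.}
Since $\nabla F(\mathbf 0)=-\frac1{18}\sum_b\uu_b=\mathbf 0$, we have $\w=\w_p=\mathbf 0$. For real $s$, \eqref{eq:derivatives} gives
\[
\nabla F^u(-s\uu_c)=-\big(s+\tfrac18\ell'(s/9)\big)\uu_c .
\]
The expression in parentheses equals $-1/16$ at $s=0$ and is positive at $s=1/8$. It therefore vanishes at some $s_\star\in(0,1/8)$, which depends on neither $k$ nor $c$. Choose $\eta=16s_\star$. Then $\w_u=-\eta\uu_c/16=-s_\star\uu_c$ minimizes $F^u$, and $\|\w_u-\w_p\|=\eta\sqrt8/48$.

\medskip\noindent\textbf{The constants.}
We may take $B_x=B_w=1$. Every row of $\PP$ and of $\PP_u$ has $\ell_2$-norm at most $k^{-1/2}$, so we may take $P_s=k^{-1/2}$ and $P_d=2k^{-1/2}$. Since $\uu_c=-\sum_{b\ne c}\uu_b$, we have $\delta=0$ under either definition of the subspace. The vector in Assumption~\ref{as:variance} is $-\frac1{72}\sum_{b\ne c}\ell'(\vv^\top\uu_b)\uu_b$. The sum is the orthogonal projection of a vector with eight entries in $[-1,1]$ and one zero entry, so we may take $G=\sqrt8/72$. As $k\to\infty$,
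\[
\Delta=\eta\big((1+B_xB_wP_s)B_xP_d+G\big)\longrightarrow\frac{\eta\sqrt8}{72}=\frac23\,\E\|\w_u-\w_p\| ,
\]
so \eqref{eq:original} fails for all large $k$. Because $n=9(k+2)$, the products $B_xP_s$ and $B_xP_d$ still tend to $0$ when $B_x$ is multiplied by $o(\sqrt n)$, and the limit is the same. \qed

\end{document}
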